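# Single-input B-spline fuzzy controllers can be bounded by their data without additional rules

Claude

*Autonomous unpublished manuscript*

**Abstract** — A Sugeno controller can reproduce small data with very large consequent values. We ask whether a limited number of rules ever forces this. For controllers with one input and B-spline membership functions of any order, with free and possibly multiple knots, it does not. Every such controller can be replaced by one with no more rules and the same values at the sample points, whose output and slope are bounded locally by these values. The constant depends only on the order and on the ratio of neighbouring sample spacings. Consequently, the discrete least squares problem always has a continuous solution, and smoothing in $H^1$ is bounded uniformly in the regularization parameter. So is Tikhonov regularization, if the weight on the knots is at most a constant times the weight on the coefficients. With two inputs, we give an open set of data for which no minimizer exists.

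## 1. INTRODUCTION

### 1.1. Tuning and regularization

The output of a Sugeno controller with constant consequents is a linear combination of its membership functions. Burger, Haslinger, Bodenhofer and Engl [6] studied its construction from data $(x_i,y_i)$ through the problem
$$\sum_{i=1}^m\Big(y_i-\sum_{j=1}^n\alpha_jb_j(x_i,t)\Big)^2=\min_{(\alpha,t)},\tag{1.1}$$
where the knots $t$ are free. They showed that the coefficients may diverge while the output converges, and they analyzed smoothing and Tikhonov regularization as remedies.

Their a-priori bound for Tikhonov regularization is $\|\alpha\|^2\le\|y\|^2/\beta_1$, which degenerates as the regularization parameter $\beta_1$ tends to zero. Their convergence proofs assume that (1.1) has a solution and that the noise tends to zero faster than the regularization parameter. For smoothing they also prescribe a minimal distance between the knots.

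### 1.2. Are large coefficients ever necessary?

For fixed knots, the best fit can require arbitrarily large coefficients. With free knots one may hope to escape to a better configuration. Thus we ask: *if data can be reproduced with $n$ rules, can they be reproduced with $n$ rules whose consequents have the size of the data?*

Theorem 2.1 gives a positive answer for one input and B-splines of any order $k\ge2$, with multiple knots admitted. The constant depends on $k$ and on the local mesh ratio of the samples. It does not depend on $m$ or $n$, and neither oversampling nor a Schoenberg–Whitney condition is assumed. Section 3 contains the proof, Section 4 the consequences for (1.1) and its regularizations, and Section 5 a counterexample with two inputs.

### 1.3. Earlier work

The closest results concern broken lines, $k=2$. Cromme and Kunath [7] modify a broken line, without adding knots or changing its samples, until its slope is bounded by the largest difference quotient of the data. They deduce the existence of best discrete approximations. Aziznejad, Debarre and Unser [1] construct an interpolating broken line that has both the fewest knots and the least Lipschitz constant. Existence on finite sets is also known for shallow ReLU networks with one output [9], and it can fail with two outputs [10]. We know of no corresponding result for $k\ge3$.

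For higher orders, interpolants controlled locally by the data go back to Favard (see [2]), but the number of their knots grows with $m$. Demko [8] treats the opposite situation, in which the knots are given and good sample points are sought.

Our proof uses two classical ideas. One is the total positivity of B-splines [3]. The other is that moving a knot raises its multiplicity by one in the linearized problem, as in the theory of Chebyshev approximation with free knots [5].

## 2. SUGENO CONTROLLERS WITH FREE KNOTS

### 2.1. Basic definitions

Let $k\ge2$, and let $\Pi$ denote the polynomials of degree less than $k$. A *spline* is a function on an interval with finitely many pieces from $\Pi$. Its *multiplicity* at an interior point $\xi$ is $\nu_s(\xi)=k-r$, where $r$ is the lowest order of a derivative that jumps at $\xi$. If none jumps, then $\nu_s(\xi)=0$. Points of positive multiplicity are *knots*, and they are counted with multiplicity unless we say otherwise.

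Let $S_\ell$ be the set of splines on $[a,b]$ with at most $\ell$ knots, taken right-continuous on $[a,b)$ and left-continuous at $b$. These are exactly the controller outputs
$$s=\sum_{j=1}^n\alpha_jb_j(\cdot,t),\qquad n=\ell+k,\qquad a\le t_1\le\dots\le t_\ell\le b.$$
Here and below, the B-splines on an interval are formed with end knots whose multiplicity equals the order. A B-spline whose knots all coincide is zero.

The *sites* are $a\le x_1<\dots<x_m\le b$, with $m\ge k$. We put $x_0=a$, $x_{m+1}=b$ and call $G_i=(x_i,x_{i+1})$, $0\le i\le m$, the *gaps*. Let $h_i=|G_i|$ for $1\le i\le m-1$, and let $h_0=h_1$, $h_m=h_{m-1}$. We fix $R\ge1$ such that
$$R^{-1}\le h_{i+1}/h_i\le R\quad(0\le i<m),\qquad |G_0|\le Rh_0,\qquad |G_m|\le Rh_m.\tag{2.1}$$
Every set of sites admits some $R$. The letters $C,C_0,C_1,\dots$ denote constants that depend only on $k$ and $R$, and $\|\cdot\|$ is the Euclidean norm.

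We use the following standard facts about B-splines $B_j$ of any order $k$ [3, 4, 12].

- **(B1)** They form a nonnegative partition of unity. If $s=\sum\alpha_jB_j$ and $B_j\ne0$, then $|\alpha_j|\le c_k\sup_{\operatorname{supp}B_j}|s|$. The spline has no more sign changes than its coefficients.
- **(B2)** If $s=p\in\Pi$ on a knot interval in $\operatorname{supp}B_j$, then $\alpha_j$ is the blossom of $p$ at the inner knots of $B_j$. Hence $|\alpha_j|\le c_k\max_I|p|$ for every interval $I$ containing $\operatorname{supp}B_j$.
- **(B3)** If $s$ is continuous and $(\tau_j)$ is the full knot sequence, the coefficients of $s'$ are $(k-1)(\alpha_j-\alpha_{j-1})/(\tau_{j+k-1}-\tau_j)$.
- **(B4)** The value $B_j(x)$ is jointly continuous in $x$ and the knots, except where $x$ coincides with at least $k$ knots of $B_j$.
- **(B5)** For increasing points $z_i$ and increasing indices $l_j$, we have $\det(B_{l_j}(z_i))\ge0$. The inequality is strict if and only if all diagonal entries are positive.

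### 2.2. Replacing a controller by a bounded one

**Theorem 2.1 [Bounded replacement].** *Assume (2.1). Let $s\in S_\ell$ and $y_i=s(x_i)$. Then there is a continuous $\tilde s\in S_\ell$ with $\tilde s(x_i)=y_i$ for $1\le i\le m$, such that for all $P\in\Pi$ and $0\le i\le m$,*
$$|\tilde s-P|+h_i\,|\tilde s'-P'|\le C\max_{|j-i|\le3k^2}|y_j-P(x_j)|\quad\text{a.e. on }G_i.\tag{2.2}$$
*Each closed gap contains at most $2k+2$ knots of $\tilde s$, and any $k$ consecutive knots span an interval of length at least $\min_ih_i/C$.*

The following examples show that the knots must be allowed to move, that $C$ must depend on $R$, and that no second derivative can be added in (2.2).

**Example 2.1.** Let $k=2$, $x=(1,\dots,6)$ and $y=(0,0,1,1,0,0)$. For the knots $3-\varepsilon$, $7/2$, $4+\varepsilon$ with $0<\varepsilon\le1$, the only interpolant is a hat of height $1+1/(2\varepsilon)$.

**Example 2.2.** Let $k=2$, $x=(0,\varepsilon,1-\varepsilon,1)$ and $y=(0,1,1,0)$. The only interpolant in $S_1$ has height $1/(2\varepsilon)$.

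**Example 2.3.** Sample $|x|$ at the integers in $[-k^2,k^2]$. An interpolant $s\in S_{k-1}$ has at most $k$ pieces, so one of them equals $-x$ and another equals $x$. Between these pieces, (B2) shows that $s'$ has the coefficients $-1,\dots,-1,1,\dots,1$. Thus $s$ is convex there, and $s(0)=0$ forces $s=|x|$. No interpolant in $S_{k-1}$ is differentiable.

## 3. PROOF OF THE REPLACEMENT THEOREM

We minimize a weighted maximum norm with a fixed budget of knots. A large minimum would force more oscillations than the knots can produce. Jumps are admitted at first and removed at the end.

By continuing the outer pieces of $s$, we may enlarge $[a,b]$ so that $|G_0|\ge h_0$ and $|G_m|\ge h_m$. All sites are then interior points, and the lengths of adjacent gaps have ratio at most $R$. Put $L=2k^2$.

### 3.1. A compact class

A *pair* $(s,v)$ consists of a spline $s$, whose values at jumps are ignored, and a vector $v\in\mathbb R^m$. We put $\nu(\xi)=\nu_s(\xi)$, with one exception: $\nu(x_i)=k+1$ if $v_i$ does not lie between $s(x_i-)$ and $s(x_i+)$. The word "between" includes equality. The *cost* of the pair is $\sum_\xi\nu(\xi)$. An element of $S_\ell$ and its samples form a pair of cost at most $\ell$.

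**Lemma 3.1.** *A uniformly bounded sequence of pairs $(s_r,v^r)$ of cost at most $\ell$ has a subsequence such that $v^r\to v$ and $s_r\to s$ outside a finite set, where $(s,v)$ has cost at most $\ell$.*

*Proof.* Expand $s_r$ on the knot sequence that contains each $\xi$ exactly $\nu(\xi)$ times, giving zero B-splines the coefficient zero. By (B1), we may assume that the sequences have equal length and that the knots, the coefficients and $v^r$ converge. Let $s$ have the limiting knots and coefficients, and let $\mu(\xi)$ be the number of limiting knots at $\xi$. Then $\nu_s\le\mu$, and (B4) gives convergence outside a finite set.

It remains to show that $v_i$ lies between $s(x_i-)$ and $s(x_i+)$ whenever $\mu(x_i)\le k$. In that case $v_i^r$ lies between $s_r(x_i-)$ and $s_r(x_i+)$ for large $r$. If $\mu(x_i)<k$, both values tend to $s(x_i)$ by (B4).

If $\mu(x_i)=k$, exactly two B-splines have all $k$ knots that tend to $x_i$. All others tend to zero at $x_i\pm$. Hence $v^r_i$ is, up to $o(1)$, a convex combination of the two corresponding coefficients. Their limits are $s(x_i-)$ and $s(x_i+)$. ∎

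### 3.2. Counting sign changes

The first lemma is a standard consequence of total positivity.

**Lemma 3.2.** *Let $z_0<\dots<z_N$ with $N\ge1$, and let $T$ be a spline space on $[z_0,z_N]$ with fixed knots of multiplicity less than $k$. Suppose that a nontrivial relation $\sum_j\lambda_jw(z_j)=0$ holds for all $w\in T$, and that no proper subset of the points carries such a relation. Then the $\lambda_j$ alternate strictly in sign, $\dim T=N$, and the B-splines of $T$ satisfy*
$$B_j(z_{j-1})>0,\qquad B_j(z_j)>0\qquad(1\le j\le N).\tag{3.1}$$

*Proof.* The matrix $(B_l(z_j))$ has rank $N$. Choose independent columns $l_1<\dots<l_N$. Up to a common factor, $(-1)^j\lambda_j$ is the minor of these columns with row $j$ omitted. These minors are nonzero, hence positive by (B5). This gives the alternation, and it shows that $B_{l_j}$ is positive at $z_{j-1}$ and $z_j$.

Only the first B-spline is nonzero at $z_0$, and only the last at $z_N$. Thus an unused index $l$ would satisfy $l_j<l<l_{j+1}$ for some $j$. The B-splines that are positive at $z_j$ are consecutive, so $B_l(z_j)>0$. Adding column $l$ would then give rank $N+1$ by (B5). Hence no index is unused. ∎

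For a spline $u$ with all multiplicities at most $k-2$, let $T(u)$ be the spline space with the same distinct knots, each multiplicity being raised by one. The next lemma is the central estimate.

**Lemma 3.3.** *Let $a\le z_0<\dots<z_N\le b$. Let $u$ be a spline on $[z_0,z_N]$ with $\nu_u\le k-2$, such that $T(u)$ has dimension $N$ and satisfies (3.1). Fix $i$, and let $I$ be the union of the closed gaps $\overline{G_j}$ with $|j-i|\le L$. Suppose that $\Lambda>0$ and $M$ satisfy:*

- *(a) $|u|\le\Lambda$ at all sites in $I\cap(z_0,z_N)$;*
- *(b) each $z_j\in I$ either is a site with $|u(z_j)|\le\Lambda$ or satisfies $(-1)^ju(z_j)\ge M$;*
- *(c) the second alternative holds for some $z_*\in\{z_0,\dots,z_N\}$ in the closure of $G_i\cap(z_0,z_N)$.*

*Then $M\le C_0\Lambda$.*

*Proof.* All gaps in $I$ have length at least $|I|/C$. By (B2) and the equivalence of norms on $\Pi$, there is a constant $C_1$ with the following property. Suppose that a spline on a subinterval of $I$ has a piece $p\in\Pi$, and that $|p|\le1$ on a subinterval of some $G_j\subset I$ of length at least $|G_j|/(2k)$. Then the $k-1$ B-spline coefficients of the derivative that belong to this piece have modulus at most $C_1/|I|$.

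Put $A=C_1+2$ and $C_0=A^{2L+1}$, and assume that $M>C_0\Lambda$.

*Step 1: two levels.* Call the closures of the nonempty sets $G_j\cap(z_0,z_N)$, $|j-i|\le L$, *cells*, and consider the maximum of $|u|$ on each. On cell $i$ it exceeds $C_0\Lambda$. There are at most $2L$ other cells, so one of the intervals $(A^r\Lambda,A^{r+1}\Lambda]$, $0\le r\le2L$, contains none of the maxima.

Divide $u$, $\Lambda$ and $M$ by $A^r\Lambda$. Then $\Lambda\le1$ and $M>A$, and each cell is either *low*, with $\max|u|\le1$, or *high*, with $\max|u|>A$. Let $H$ be the union of the maximal run of consecutive high cells that includes cell $i$.

*Step 2: choice of an interval.* We define the left end $\xi$ of an interval $[\xi,\eta]\supset H$. If $z_0\in H$, put $\xi=z_0$ and call this end *terminal*. Otherwise $H$ begins at a site $x_j>z_0$, and there are three cases.

- If $j=i-L$, put $\xi=x_j$. By (a), $u'$ takes both signs in each of the gaps $G_{i-L},\dots,G_{i-1}$. With fewer than $2k$ distinct knots in $(\xi,x_i)$, it could have at most $2k(k-2)<L$ sign changes there. So there are at least $2k$ distinct knots, and we call the end *crowded*.
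- If $j>i-L$, cell $j-1$ is low. It is all of $\overline{G_{j-1}}$, because (b) excludes $z_0\in G_{j-1}$. If $G_{j-1}$ contains at least $2k$ distinct knots, choose $\xi\in G_{j-1}$ to the left of them. This end is also called *crowded*.
- In the remaining case, the low gap $G_{j-1}$ contains an open interval without knots of length at least $|G_{j-1}|/(2k)$. Let $\xi$ be its midpoint, and call the end *flat*.

Define $\eta$ symmetrically. At a nonterminal end we have $|u|\le1$. By (b), every $z_j\in[\xi,\eta]$ lies in $H$.

Let $e$ and $f$ be the numbers of terminal and flat ends. Let $K$ and $D$ be the numbers of knots of $u$ in $(\xi,\eta)$, counted with and without multiplicity. If an end is crowded, then $D\ge2k$.

*Step 3: forced oscillations.* At least
$$N_0=K+D-k+ke$$
consecutive B-splines of $T(u)$ are supported in $[\xi,\eta]$. For each such $B_j$, (3.1) gives $z_{j-1},z_j\in H$. We claim that
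$$(-1)^ju'(\zeta_j)\ge(A-1)/|I|\quad\text{for some }\zeta_j\in(z_{j-1},z_j).\tag{3.2}$$
Note that $u$ is continuously differentiable. If one of the two points satisfies the second alternative in (b), then $(-1)^j(u(z_j)-u(z_{j-1}))\ge A-1$, and (3.2) follows. Otherwise both are sites with $|u|\le1$, and a high cell lies between them. Then $u'$ attains modulus at least $(A-1)/|I|$ with both signs, which again gives (3.2).

Moreover, $|u'|\ge(A-1)/|I|$ somewhere in $[\xi,\eta]$, even if $N_0\le0$. Indeed, if $e=2$ then $N_0>0$. Otherwise we compare $z_*$ with a nonterminal end.

*Step 4: available oscillations.* Expand $u'$ in the $K+k-1$ B-splines of order $k-1$ on $[\xi,\eta]$. At each flat end, delete the $k-1$ terms that belong to the outermost piece. By (B1), this changes $u'$ by at most $C_1/|I|<(A-1)/|I|$. The remainder is therefore nonzero and retains the signs in (3.2). Counting its coefficients, we obtain
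$$K+(k-1)(1-f)\ge\max\{N_0,1\}.\tag{3.3}$$
In particular,
$$D\le2k-1-ke-(k-1)f.$$
Hence no end is crowded, so $e+f=2$ and $D\le1-e$.

This excludes $e=2$. If $e=1$, then $K=0$ and $f=1$, contrary to (3.3). If $e=0$, then (3.3) gives $K\ge k$, whereas $D\le1$ gives $K\le k-2$. Every case is contradictory. ∎

### 3.3. Minimizing the amplitude

Let $P_i\in\Pi$ interpolate $y$ at $k$ consecutive sites, including those ends of $G_i$ that are sites. Put
$$E_i=\min_{P\in\Pi}\ \max_{|j-i|\le L+k}|y_j-P(x_j)|,$$
and let $Q_i\in\Pi$ attain the minimum. Lagrange's formula and (2.1) give
$$|P_j-Q_i|\le C_2E_i\quad\text{on }\overline{G_j},\qquad|j-i|\le L.\tag{3.4}$$

**Proposition 3.1.** *If some pair $(s_0,y)$ has cost at most $\ell$, then there is a pair $(s,y)$ of cost at most $\ell$ with $|s-P_i|\le CE_i$ a.e. on $G_i$ for all $i$.*

*Proof.* For $\varepsilon>0$, put $\omega_i=E_i+\varepsilon$ and
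$$\theta(s)=\max_i\ \omega_i^{-1}\|s-P_i\|_{L^\infty(G_i)},\qquad\rho=(\theta(s_0)+1)/\varepsilon^2.$$
By Lemma 3.1, the functional $\theta(s)+\rho\|v-y\|^2$ has a minimizer $(s,v)$ among the pairs of cost at most $\ell$. Comparison with $(s_0,y)$ gives $\|v-y\|\le\varepsilon$. We show that $\theta:=\theta(s)\le C_0+C_2$. The proposition then follows from Lemma 3.1 as $\varepsilon\to0$.

We may assume $\theta>1$. Cut $[a,b]$ at all points with $\nu\ge k-1$ into closed *segments*. On each segment $\Sigma$ we regard $s$ as a continuous function, using one-sided limits at the ends.

A site $x_j\in\Sigma$ is *pinned* if $s(x_j)=v_j$. Every site with $\nu\le k-1$ is pinned in each segment containing it. A point $z$ is *extremal* if, for some $i$,
$$z\in\overline{G_i\cap\Sigma},\qquad|s(z)-P_i(z)|=\theta\omega_i.$$
Pinned sites are not extremal, since $|v_j-y_j|\le\varepsilon<\theta\omega_i$. Thus an extremal point determines its index $i=i(z)$ and the sign $\sigma(z)$ of $s(z)-P_i(z)$. The extremal points of $\Sigma$ form a compact set on which $\sigma$ is continuous.

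*Step 1: on some segment $\Sigma$, no $w\in T(s|_\Sigma)$ vanishes at all pinned sites and satisfies $\sigma w<0$ at all extremal points.*

Suppose that every segment has such a function, and assemble these into one function $w$. At a point $\xi$ with $\nu(\xi)\ge1$, let $\Delta_\xi$ and $W_\xi$ be the right piece minus the left piece of $s$ and of $w$, respectively.

If $\nu(\xi)\le k-1$, then $\Delta_\xi$ has a zero of exact order $k-\nu(\xi)$ at $\xi$, and $W_\xi$ has a zero of order at least $k-\nu(\xi)-1$. Hence
$$W_\xi=\Gamma_\xi-c_\xi\Delta_\xi',$$
where $c_\xi\in\mathbb R$ and $\Gamma_\xi\in\Pi$ vanishes at $\xi$ to order at least $k-\nu(\xi)$. If $\nu(\xi)\ge k$, put $c_\xi=0$ and $\Gamma_\xi=W_\xi$. With $p_0$ and $w_0$ denoting the first pieces of $s$ and $w$, define for small $\tau>0$
$$s_\tau(x)=p_0(x)+\tau w_0(x)+\sum_\xi(\Delta_\xi+\tau\Gamma_\xi)(x-\tau c_\xi)\,\mathbf 1_{\{x>\xi+\tau c_\xi\}}.$$
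The polynomial pieces of $s_\tau$ agree with those of $s+\tau w$ up to $O(\tau^2)$.

Let $v^\tau_j=v_j$ if $\nu(x_j)=k+1$. Otherwise let $v^\tau_j$ be the point between $s_\tau(x_j-)$ and $s_\tau(x_j+)$ that is nearest to $v_j$. Then $(s_\tau,v^\tau)$ has cost at most $\ell$. A piece that is pinned at $x_j$ changes there by $O(\tau^2)$, and an unpinned one-sided limit stays on its side of $v_j$. Therefore $v^\tau=v+O(\tau^2)$.

We have $s_\tau=s+\tau w+O(\tau^2)$ uniformly, except between the old and new positions of a knot $\xi$ with $\nu(\xi)=k-1$. Near such a kink, $s$ and $s_\tau$ are both the maximum, or both the minimum, of their two pieces. So $(s_\tau-s)/\tau$ lies between $w(\xi-)$ and $w(\xi+)$ on the exceptional interval, up to $O(\tau)$. An extremal kink is not a site. It is thus extremal for both adjacent segments, and $\sigma(\xi)w(\xi\pm)<0$.

It follows that $\theta(s_\tau)\le\theta-c\tau$ for some $c>0$ and all small $\tau$. This contradicts minimality.

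*Step 2: an alternating set.* Take the segment from Step 1. Consider the functionals $w\mapsto\sigma(z)w(z)$, with $z$ extremal, on the subspace of $T(s|_\Sigma)$ that vanishes at the pinned sites. By separation, their convex hull contains zero. Hence there is a finite relation
$$\sum_z\lambda_zw(z)=0\qquad(w\in T(s|_\Sigma)),$$
supported on pinned and extremal points. It satisfies $\lambda_z\sigma(z)\ge0$ at the extremal points, with at least one strict inequality.

Every vector in a subspace of a Euclidean coordinate space is a sum of vectors of minimal support in that subspace whose nonzero entries have the signs of the given vector [11]. We may therefore assume that the relation has minimal support $z_0<\dots<z_N$. Here $N\ge1$, because the space contains the constants. Lemma 3.2 gives (3.1), together with a sign $\sigma_0$ such that $\sigma(z_j)=\sigma_0(-1)^j$ for every extremal $z_j$.

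*Step 3: the estimate.* Among the extremal $z_j$, choose $z_*$ with the smallest weight $\omega_{i(z_j)}$. Put $i=i(z_*)$ and $u=\sigma_0(s-Q_i)$ on $[z_0,z_N]$. The point $z_*$ lies in $G_i$ or is an end of $\Sigma$, so it belongs to the closure of $G_i\cap(z_0,z_N)$.

Let $I$ be as in Lemma 3.3. At pinned sites in $I$ we have $|u|\le E_i+\varepsilon=\omega_i$. At extremal points $z_j\in I$, (3.4) gives
$$(-1)^ju(z_j)\ge\theta\omega_{i(z_j)}-C_2E_i\ge(\theta-C_2)\omega_i.$$
Lemma 3.3 with $\Lambda=\omega_i$ yields $\theta-C_2\le C_0$. ∎

### 3.4. Removing jumps and steep pieces

*Proof of Theorem 2.1.* Decrease $\ell$ to the least cost of a pair with second component $y$, and take $(s,y)$ from Proposition 3.1.

By minimality, $G_0$ and $G_m$ contain no knots. Every other gap contains at most $k$, since its knots could be replaced by a single jump. Choose open intervals $J_i\subset G_i$ without knots, with $|J_i|\ge|G_i|/(k+1)$, $J_0=G_0$ and $J_m=G_m$. Let $c_i$ be the midpoint of $J_i$.

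We modify $s$ separately on each interval $U=[c_{i-1},c_i]$, $1\le i\le m$. Let $p$ and $q$ be the pieces of $s$ on $J_{i-1}$ and $J_i$, and let $K$ be the cost located in $U$. The interval
$$V=\big[\,c_{i-1}+|J_{i-1}|/4,\ c_i-|J_i|/4\,\big]$$
contains all knots in $U$. Its ends have distance at least $h_i/C$ from $x_i$ and from the ends of $U$.

For $P\in\Pi$, let $E$ be the maximum of $|y_j-P(x_j)|$ over $-L-k-1\le j-i\le L+k$. By Proposition 3.1 and Lagrange's formula, $|s-P|\le CE$ on $G_{i-1}\cup G_i$. Hence
$$|p-P|+|q-P|\le CE\quad\text{on }U.\tag{3.5}$$

We construct a continuous spline $g$ on $U$, independent of $P$, with outer pieces $p,q$ and with $g(x_i)=y_i$. It will use at most $\min\{K,k+1\}$ knots, all in $V$, and any $k$ consecutive ones will span at least $h_i/C$. The B-spline coefficients of $g-P$ will be bounded by $CE$. For the first $k$ and the last $k$ coefficients, this bound is automatic by (B2) and (3.5).

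*Case $K<k$.* Take $g=s$. There are no other coefficients.

*Case $K>k$.* Use $k+1$ equidistant knots in $V$, centred at $x_i$, with spacing comparable to $h_i$. The outer pieces determine all coefficients except the middle one. The middle B-spline has at $x_i$ a positive value that depends only on $k$. Choosing its coefficient so that $g(x_i)=y_i$ gives the required bound.

*Case $K=k$.* For $t=(t_1\le\dots\le t_k)\in V^k$, there is exactly one spline $g_t$ on this knot sequence with outer pieces $p,q$. All $2k$ coefficients of $g_t-P$ are bounded by $CE$. The function $\psi(t)=g_t(x_i)$ is continuous except at $t^0=(x_i,\dots,x_i)$.

If $y_i$ lies between $p(x_i)$ and $q(x_i)$, slide $k$ equidistant knots, with spacing comparable to $h_i$, from one side of $x_i$ to the other. The intermediate value theorem gives a position with $\psi(t)=y_i$.

Otherwise, the set $Z=\{t\ne t^0:\psi(t)=y_i\}$ contains the knot vector of $s$, and $t_1<x_i<t_k$ on $Z$. By the last paragraph of the proof of Lemma 3.1, $t^0$ is not a limit point of $Z$. Thus $Z$ is compact. Choose $t\in Z$ with maximal $t_k$. It suffices to show that $t_1$ or $t_k$ is an end of $V$, for then $t_k-t_1\ge h_i/C$.

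Suppose that neither is. By minimality of the cost, each knot of $g_t$ has its full multiplicity. Keep these multiplicities fixed, and vary the first and the last distinct knot. The pieces of $g_t$ and the value $\psi$ depend smoothly on these two variables.

The derivative of $g_t$ with respect to the first knot vanishes outside $[t_1,t_k]$. Its multiplicity at $t_1$ is exactly one higher than that of $g_t$, and at the other knots it is no higher. It is therefore a nonzero multiple of the B-spline with knots $t_1,t_1,t_2,\dots,t_k$, which is positive at $x_i$. By the implicit function theorem, we can increase $t_k$ within $Z$. This is a contradiction.

Finally, join the splines $g$ and keep $s$ outside $[c_0,c_m]$. The result is continuous, interpolates $y$, and has at most $\ell$ knots. The statements about its knots hold by construction. Since $L+k+1\le3k^2$, estimate (2.2) follows from (B1) and (B3), and on the two outer pieces from the equivalence of norms on $\Pi$. Restriction to the original interval completes the proof. ∎

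## 4. LEAST SQUARES, SMOOTHING AND TIKHONOV REGULARIZATION

We keep the setting of Section 2.1. Let $F(\alpha,t)\in\mathbb R^m$ be the vector of outputs at the sites, and let $d(y)=\inf\|F(\alpha,t)-y\|$. Write $h=\max_ih_i$ and $h_{\min}=\min_ih_i$.

**Theorem 4.1 [Existence of a bounded minimizer].** *The range of $F$ is closed. For every $y\in\mathbb R^m$, problem (1.1) has a minimizer $(\hat\alpha,\hat t)$ whose output $\hat s$ is continuous, satisfies (2.2) with respect to its own samples, and obeys*
$$\|\hat\alpha\|\le C\|y\|,\qquad\|\hat s\|_{H^1}^2\le C\,(h+h_{\min}^{-1})\,\|y\|^2.\tag{4.1}$$

*Proof.* Let a sequence in the range of $F$ converge. Theorem 2.1 with $P=0$ gives interpolants that are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly. Its limit lies in $S_\ell$, as in the first paragraph of the proof of Lemma 3.1. Thus the range is closed.

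Let $\hat v$ be a point of the range nearest to $y$. The range is invariant under multiplication by scalars, so $\|\hat v\|\le\|y\|$. Let $\hat s$ be the interpolant of $\hat v$ from Theorem 2.1. Squaring (2.2) with $P=0$ and summing gives the $H^1$ bound, and also
$$\sum_i\sup_{G_i}|\hat s|^2\le C\|y\|^2.$$
Represent $\hat s$ on its own knots, and put unused knots at $b$ with zero coefficients. At most $3k+2$ B-splines are nonzero on each gap, so (B1) gives the bound for $\hat\alpha$. ∎

This minimizer also behaves well between the samples, whatever the relation between $m$ and $n$.

**Corollary 4.1 [Error between the samples].** *For $f\in C^k[a,b]$ and $1\le p\le\infty$,*
$$\|\hat s-f\|_{L^p}\le C\Big(h^{1/p}\big\|(\hat s(x_i)-f(x_i))_{i=1}^m\big\|_{\ell^p}+h^k\|f^{(k)}\|_{L^p}\Big).$$

*Proof.* Let $W_i$ be the smallest interval containing $G_i$ and the sites in (2.2). Its length is at most $Ch$. A Taylor polynomial $P\in\Pi$ of $f$ satisfies $|f-P|\le Ch^{k-1/p}\|f^{(k)}\|_{L^p(W_i)}$ on $W_i$. Insert it in (2.2), take the $L^p$ norm on $G_i$, and use that the overlap of the $W_i$ is bounded in terms of $k$. ∎

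We turn to the two methods of [6]. The first is smoothing, which we consider with the $H^1$ norm and without a minimal knot distance:
$$\sum_{i=1}^m(y_i-s(x_i))^2+\beta\|s\|_{H^1}^2=\min_{s\in S_\ell\cap H^1}.\tag{4.2}$$

**Theorem 4.2 [Convergence of smoothing].** *For every $\beta>0$, problem (4.2) has a minimizer, and every minimizer satisfies the $H^1$ bound in (4.1).*

*Let $(x^r,y^r)\to(x,y)$, with sites in $[a,b]$, and let $\beta_r>0$ tend to zero at any rate. Then the corresponding minimizers have a uniformly convergent subsequence, and every uniform limit is the output of a minimizer of (1.1) for the data $(x,y)$.*

*Proof.* Bounded sets in $H^1$ are relatively compact in $C[a,b]$, uniform limits remain in $S_\ell$, and the $H^1$ norm is lower semicontinuous. This gives existence. Since $\hat s$ has the least residual, comparison with it gives $\|s\|_{H^1}\le\|\hat s\|_{H^1}$.

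For large $r$, the sites $x^r$ satisfy (2.1) with $2R$, and their spacings are bounded below. The minimizers $s_r$ are therefore bounded in $H^1$. With $\hat s$ taken for the exact data,
$$\sum_i\big(y^r_i-s_r(x^r_i)\big)^2\le\sum_i\big(y^r_i-\hat s(x^r_i)\big)^2+\beta_r\|\hat s\|_{H^1}^2\longrightarrow d(y)^2.$$
So every uniform limit has residual $d(y)$. ∎

The second method uses a prior $t^*\in[a,b]^\ell$ and the functional
$$J(\alpha,t)=\|F(\alpha,t)-y\|^2+\beta_1\|\alpha\|^2+\beta_2\|t-t^*\|^2.$$
Since $F$ can be discontinuous where knots accumulate at a site, we state the result for approximate minimizers.

**Theorem 4.3 [Uniform bound for Tikhonov regularization].** *Let $\beta_1>0$ and $\beta_2,\varepsilon\ge0$. If $J(\alpha,t)\le\inf J+\varepsilon$, then*
$$\|\alpha\|^2+\frac{\|F(\alpha,t)-y\|^2-d(y)^2}{\beta_1}\le C\|y\|^2+\frac{\beta_2\,\ell\,(b-a)^2+\varepsilon}{\beta_1}.\tag{4.3}$$

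*Proof.* Use $J(\alpha,t)\le J(\hat\alpha,\hat t)+\varepsilon$, together with (4.1) and $\|\hat t-t^*\|^2\le\ell(b-a)^2$. ∎

**Remark 4.1.** For $\beta_2=0$, every minimizer satisfies $\|\alpha\|\le C\|y\|$, uniformly in $\beta_1$, $m$ and $n$. Example 2.1 shows that no such bound holds uniformly over fixed knot sequences. Under the condition $\beta_2=O(\beta_1)$ of [6, Theorem 4.1], and with $\varepsilon=O(\beta_1)$, the coefficients stay bounded however fast $\beta_1$ decreases relative to the noise.

## 5. CONTROLLERS WITH TWO INPUTS

Consider tensor product controllers with triangular membership functions on $[1,6]\times[0,1]$. We take three free knots in the first variable and none in the second, and sample on the grid $\{1,\dots,6\}\times\{0,1\}$. The following failure is analogous to that for networks with two outputs [10].

**Proposition 5.1 [Nonexistence of minimizers].** *For a nonempty open set of data, $\|\alpha\|\to\infty$ along every minimizing sequence of this least squares problem.*

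*Proof.* The controller amounts to a linear spline $s:[1,6]\to\mathbb R^2$ with three knots. Let $\mathcal R$ be the set of its possible sample vectors $Y=(Y_1,\dots,Y_6)$, and put
$$d_i=Y_{i-1}-2Y_i+Y_{i+1}\quad(2\le i\le5),\qquad\varphi(Y)=\det(d_5,d_2).$$
Choose $Y^0$ with $d_2=d_5=(1,0)$ and $d_3=-d_4=(0,1)$. We claim that on a small ball $\mathcal U$ around $Y^0$,
$$\mathcal R\cap\mathcal U=\{Y\in\mathcal U:\varphi(Y)>0\},\tag{5.1}$$
and that every controller with samples $Y\in\mathcal U$ satisfies $\|\alpha\|\ge c/\varphi(Y)-c'$, with constants $c,c'>0$.

Let $Y\in\mathcal R\cap\mathcal U$. A multiple knot can be replaced by two simple knots at adjacent sites without changing the samples. After this replacement, a knot $t\in[i,i+1]$ with slope jump $\gamma$ contributes $(i+1-t)\gamma$ to $d_i$ and $(t-i)\gamma$ to $d_{i+1}$.

Divide the sites $2,\dots,5$ into groups by linking $i$ and $i+1$ whenever $(i,i+1)$ contains a knot. Each knot contributes to at most one group. There are four sites and at most three knots, so some group has exactly one knot in each inner gap and no other contributing knot. On this group, the equations
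$$\lambda_i(i+1-t)+\lambda_{i+1}(t-i)=0\tag{5.2}$$
define a strictly alternating relation $\sum\lambda_id_i=0$.

The relations at $Y^0$ have the form $(\lambda_2,\dots,\lambda_5)=(A,B,B,-A)$, and a weakly alternating one has $B=0$. For small $\mathcal U$, our relation is therefore close to $(1,0,0,-1)$ after scaling. Thus the group contains all four sites. The three knots lie in $(2,3)$, $(3,4)$ and $(4,5)$, so no replacement took place.

Normalize $\lambda_2=1$, so that $\lambda_3<0<\lambda_4$. Taking determinants with $d_5$ gives
$$\varphi(Y)=\lambda_3\det(d_3,d_5)+\lambda_4\det(d_4,d_5)\ge\tfrac12(|\lambda_3|+|\lambda_4|)>0.\tag{5.3}$$
By (5.2), both $3-t_1$ and $t_3-4$ are $O(\varphi(Y))$. The slope jumps at $t_1$ and $t_3$ are $d_2/(3-t_1)$ and $d_5/(t_3-4)$, while the outer slopes are bounded. One of the sites $3,4$ has distance at least $1/2$ from $t_2$. Hence $\|\alpha\|\ge\|s(t_2)\|\ge c/\varphi(Y)-c'$.

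Conversely, let $Y\in\mathcal U$ with $\varphi(Y)>0$. Put $\lambda_2=1$ and choose $\lambda_4=-\lambda_3>0$ so that the equality in (5.3) holds. Then $\sum\lambda_id_i=0$ for some $\lambda_5$ close to $-1$. Equations (5.2) define three knots, whose contributions span $\lambda^\perp\subset\mathbb R^4$. Thus $Y\in\mathcal R$, which proves (5.1).

Both signs of $\varphi$ occur arbitrarily near $Y^0$. Take any data sufficiently close to $Y^0$ with $\varphi<0$. Their nearest points in $\overline{\mathcal R}$ lie in $\mathcal U$ and are not interior to $\mathcal R$, so they satisfy $\varphi=0$. Hence $\varphi\to0$ along every minimizing sequence, and $\|\alpha\|\to\infty$. ∎

For these data, the Tikhonov coefficients diverge as $\beta_1,\beta_2,\varepsilon\to0$, even without noise.

## 6. EXTENSIONS AND OPEN PROBLEMS

For one input and bounded local mesh ratio, the rule budget never forces large consequents. Either penalty of Section 4 selects a bounded controller under the stated conditions, however small its weight. Theorem 2.1 does not involve the loss function, so best discrete approximations exist in every norm on $\mathbb R^m$. The results do not assert that the knots are unique or that they depend continuously on the data.

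Three questions remain. First, our constant is very large, and we do not know its true growth in $k$ and $R$. Second, the replacement may have knots of multiplicity up to $k-1$. Example 2.3 shows that this is necessary in general, but we do not know whether a spline with simple knots always has a bounded replacement with simple knots. Third, the proof uses a global minimization. For $k=2$ there is a direct algorithm [1], and an efficient construction for higher orders would be useful in tuning.
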